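\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\overline{\mathbf{#1}}}
\newcommand{\dv}[1]{\widetilde{\mathbf{#1}}}
\newcommand{\GT}{\textbf{\texttt{GT-SAGA}}}

\begin{document}
\title{Gradient Tracking with Variance Reduction:\\ A Short Convergence Proof for \GT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns \GT, the method of Xin, Khan, and Kar for minimizing a finite sum of smooth, strongly-convex functions over a network. We give a short proof of their linear convergence theorem, including its explicit step-sizes, nonsymmetric weights, and unequal local sample sizes. The proof rests on one inequality of linear algebra: whatever vectors it receives as gradients, gradient tracking obeys the one-step estimate of a centralized gradient method, with the quadratic term multiplied by $11/(1-\sigma)^2$, where $1-\sigma$ is the spectral gap. What remains is the centralized analysis of SAGA. The same proof allows a larger step-size and a faster rate than the original theorem.
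\end{abstract}

\section{Introduction}
Suppose that each of $n$ nodes in a network holds a function $f_i:\R^p\to\R$ and can communicate only with its neighbors. When $f_i$ is an empirical risk over $m_i$ local samples, the nodes face the problem
\[
\mbox{P1}:\quad\min_{\mb x\in\R^p} f(\mb x)\triangleq\frac1n\sum_{i=1}^n f_i(\mb x),
\qquad f_i(\mb x)\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb x).
\]
Gradient tracking~\cite{Xu,NEXT,QuLi,DIGing} corrects for the differences among the $f_i$, and has also been studied with noisy gradients~\cite{PuNedic,Koloskova}. SAGA~\cite{SAGA} removes the noise caused by sampling one component at a time. Xin, Khan, and Kar~\cite{XKK} combined the two into \GT{} and analyzed it in the following setting.

\begin{assump}\label{a1}
Every $f_{i,j}$ is $\mu$-strongly-convex, with $\mu>0$.
\end{assump}
\begin{assump}\label{a2}
Every $f_{i,j}$ has an $L$-Lipschitz gradient.
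\end{assump}
\begin{assump}\label{a3}
The network weights form a doubly-stochastic matrix $W=\{w_{ir}\}$ whose second largest singular value $\sigma=\|W-\frac1n\mb 1_n\mb 1_n^\top\|_2$ is less than $1$.
\end{assump}

In~\cite{XKK}, $W$ is taken to be primitive. The step-size range there is empty if $\sigma=1$, so Assumption~\ref{a3} loses nothing. Let $\mb x^*$ be the minimizer of $f$, and put $Q\triangleq L/\mu$, $M\triangleq\max_i m_i$, and $m\triangleq\min_i m_i$. The main theorem of~\cite{XKK} says that \GT{} converges linearly in mean square if $0<\alpha<\frac mM\frac{(1-\sigma^2)^2}{140QL}$, and that the step-size $\alpha=\frac mM\frac{(1-\sigma^2)^2}{150QL}$ gives accuracy $\epsilon$ after
\begin{equation}\label{orig}
\mc O\left(\max\left\{M,\frac Mm\frac{Q^2}{(1-\sigma)^2}\right\}\log\frac1\epsilon\right)
\end{equation}
component gradient evaluations per node. (The theorem as printed inverts the ratio $M/m$; see Remark~\ref{typo}.) We prove this theorem, and extend it to all $\alpha\le(1-\sigma)^2/(33L)$.

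Table~\ref{tab} lists the closest analyses. The proof in~\cite{XKK} uses fourteen lemmas to set up a $4\times4$ system of error bounds and control its spectral radius. The journal version~\cite{XKKj} also works with a system of error bounds, and requires strong convexity only of $f$. Nearest to this paper is the work of Huang et al.~\cite[Theorem~3]{Huang}, who pass to an augmented graph with one vertex per sample and use a single Lyapunov function. They already obtain a complexity linear in $Q$, and the weights in our Lyapunov function have the same orders as theirs at the largest step-size. Their result concerns equal $m_i$ and the variant $\mb x^{k+1}=W(\mb x^k-\alpha\mb y^k)$, so it does not contain the theorem of~\cite{XKK}. Li et al.~\cite{Li} obtain better rates for a related SVRG-type method with symmetric positive definite weights.

The analyses in~\cite{XKK,XKKj,Huang} all follow the disagreement among the gradient trackers. Its update contains the difference of two consecutive gradient estimates, which ties the network error to the next iterate and the next gradient table. Bounding this update is the longest step in~\cite{XKK}. No such difference has to be estimated below, and the proof separates into two independent parts. Lemma~\ref{net} treats the network and uses no probability, smoothness, or convexity. Lemma~\ref{saga} treats one node at a time and does not involve the network. Adding the two proves the theorem.

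Our contribution is Lemma~\ref{net} and the separation it provides; the tools are known. Subtracting the local gradient from the tracker appears in~\cite{Bin} and, centered at the optimum as here, in~\cite{ACS}. Moving an inner product from the average iterate to the points where gradients are evaluated is the perturbed-iterate idea of~\cite{Mania}. Lemma~\ref{net} is a dissipation inequality, and such inequalities were found numerically for gradient tracking in~\cite{Han}. Lemma~\ref{saga} is the standard centralized SAGA estimate~\cite{SAGA,Hofmann,Gorbunov}, which we reprove.

Section~\ref{alg} recalls the algorithm, and Section~\ref{ana} contains the proof.

\begin{table}[t]
\caption{Convergence analyses of \GT}\label{tab}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Analysis} & \textbf{Scope} & \textbf{Argument} & \textbf{Order of iterations$/\log\frac1\epsilon$}\\ \hline
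Xin et al.~\cite{XKK,XKKj} & any $m_i$ & coupled system of error bounds & $\max\{M,\frac Mm\frac{Q^2}{(1-\sigma)^2}\}$\\ \hline
Huang et al.~\cite{Huang} & variant, equal $m_i$ & augmented graph, Lyapunov function & $\max\{M,\frac{Q}{(1-\sigma)^2}\}$\\ \hline
This paper & any $m_i$ & reduction to the centralized proof & $\max\{M,\frac{Q}{(1-\sigma)^2}\}$\\ \hline
\end{tabular}
\end{table}

\section{\GT: Algorithm Description}\label{alg}
Algorithm~1 is the method of~\cite{XKK}. Node $i$ keeps an iterate $\mb x_i^k$, a SAGA estimate $\mb g_i^k$ of $\nabla f_i(\mb x_i^k)$, and a tracker $\mb y_i^k$ of the network average of these estimates. It also stores the gradients $\nabla f_{i,j}(\mb z_{i,j}^k)$ in a table. Filling the table costs $m_i$ gradient evaluations, and each iteration costs one more.

\begin{algorithm}[H]
\caption{\GT{}~\cite{XKK}, as run by node $i$}
\begin{algorithmic}[1]
\Require $\mb x_i^0\in\R^p$ and $\alpha>0$; \ $\mb z_{i,j}^0=\mb z_{i,j}^1=\mb x_i^0$ for all $j$; \ $\mb y_i^0=\mb g_i^0=\nabla f_i(\mb x_i^0)$.
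\For{$k=1,2,\dots$}
\State $\mb x_i^{k}=\sum_r w_{ir}\mb x_r^{k-1}-\alpha\mb y_i^{k-1}$
\State Draw $s=s_i^k$ uniformly from $\{1,\dots,m_i\}$, independently of all other draws.
\State $\mb g_i^k=\nabla f_{i,s}(\mb x_i^k)-\nabla f_{i,s}(\mb z_{i,s}^k)+\frac1{m_i}\sum_j\nabla f_{i,j}(\mb z_{i,j}^k)$
\State $\mb y_i^k=\sum_r w_{ir}\mb y_r^{k-1}+\mb g_i^k-\mb g_i^{k-1}$
\State $\mb z_{i,s}^{k+1}=\mb x_i^k$, and $\mb z_{i,j}^{k+1}=\mb z_{i,j}^k$ for $j\ne s$
\EndFor
\end{algorithmic}
\end{algorithm}

By the initialization, lines 4 and 6 also hold at $k=0$ for every $s$. We therefore add a dummy draw $s_i^0$, and the first step needs no separate treatment.

\section{\GT: Convergence Analysis}\label{ana}
\subsection{Preliminaries}
Let $\delta\triangleq1-\sigma\in(0,1]$. We stack local vectors $\mb a_1,\dots,\mb a_n$ as the rows of $\mb a\in\R^{n\times p}$ and use the Frobenius inner product. Every stack splits orthogonally into its mean and its deviation,
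\[
\av a\triangleq\tfrac1n\mb 1_n\mb 1_n^\top\mb a,\qquad \dv a\triangleq\mb a-\av a .
\]
By Assumption~\ref{a3}, $W\mb a$ has mean $\av a$ and deviation $W\dv a$, and $\|W\dv a\|\le\sigma\|\dv a\|$. In particular, $(W-I)\mb a$ has zero mean and norm at most $2\|\mb a\|$. If $\av a=0$, then for every $\mb b$ the convexity of the square gives
\begin{equation}\label{mix}
\|W\mb a+\mb b\|^2\le\Big((1-\delta)\|\mb a\|+\delta\,\frac{\|\mb b\|}{\delta}\Big)^2\le(1-\delta)\|\mb a\|^2+\frac1\delta\|\mb b\|^2 .
\end{equation}

We work with the variables
\[
\mb u_i^k\triangleq\mb x_i^k-\mb x^*,\qquad
\mb e_i^k\triangleq\mb g_i^k-\nabla f_i(\mb x^*),\qquad
\mb v_i^k\triangleq\mb y_i^k-\mb e_i^k .
\]
Since $\mb g^{k+1}-\mb g^k=\mb e^{k+1}-\mb e^k$, lines 2 and 5 of Algorithm~1 become
\begin{equation}\label{sys}
\mb u^{k+1}=W\mb u^k-\alpha(\mb v^k+\mb e^k),\qquad
\mb v^{k+1}=W\mb v^k+(W-I)\mb e^k,\qquad
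\av v^k=0 .
\end{equation}
The last identity holds at $k=0$ because the vectors $\mb v_i^0=\nabla f_i(\mb x^*)$ sum to zero, and the update of $\mb v^k$ preserves it.

We write $\E_k$ for expectation given the draws $s_i^t$ with $t<k$. These draws determine $\mb u^k$, $\mb v^k$, and all $\mb z_{i,j}^k$. The only outside facts we use are two textbook inequalities~\cite[Section~2.1]{Nesterov}: if $h:\R^p\to\R$ is $\mu$-strongly-convex and $\nabla h$ is $L$-Lipschitz, then for all $\mb x,\mb x'$,
\begin{equation}\label{cvx}
\langle\mb x-\mb x',\nabla h(\mb x)-\nabla h(\mb x')\rangle\ge
\max\Big\{\mu\|\mb x-\mb x'\|^2,\ \frac1L\|\nabla h(\mb x)-\nabla h(\mb x')\|^2\Big\}.
\end{equation}

\subsection{Auxiliary Results}
A centralized step satisfies $\|\mb u-\alpha\mb e\|^2=\|\mb u\|^2-2\alpha\langle\mb u,\mb e\rangle+\alpha^2\|\mb e\|^2$. The first lemma is the counterpart of this identity for gradient tracking, with the squared distance replaced by
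\[
S^k\triangleq\|\av u^k\|^2+\frac\delta2\|\dv u^k\|^2+\frac{2\alpha^2}{\delta}\|\mb v^k\|^2 .
\]

\begin{lem}\label{net}
For every $\alpha>0$ and every $\mb e^k$, the relations~\eqref{sys} imply
\[
S^{k+1}\le S^k-\alpha^2\|\mb v^k\|^2-2\alpha\langle\mb u^k,\mb e^k\rangle+\frac{11\alpha^2}{\delta^2}\|\mb e^k\|^2 .
\]
\end{lem}
\begin{proof}
By~\eqref{sys}, $\av u^{k+1}=\av u^k-\alpha\av e^k$ and $\dv u^{k+1}=W\dv u^k-\alpha(\mb v^k+\dv e^k)$. Expand the square for $\av u^{k+1}$, and apply~\eqref{mix} to $\dv u^{k+1}$ and $\mb v^{k+1}$:
\begin{align*}
\|\av u^{k+1}\|^2&=\|\av u^k\|^2-2\alpha\langle\av u^k,\mb e^k\rangle+\alpha^2\|\av e^k\|^2,\\
\|\dv u^{k+1}\|^2&\le(1-\delta)\|\dv u^k\|^2+\frac{2\alpha^2}{\delta}\big(\|\mb v^k\|^2+\|\dv e^k\|^2\big),\\
\|\mb v^{k+1}\|^2&\le(1-\delta)\|\mb v^k\|^2+\frac4\delta\|\mb e^k\|^2 .
\end{align*}
Add these with weights $1$, $\delta/2$, and $2\alpha^2/\delta$. Since $\|\av e^k\|^2+\|\dv e^k\|^2=\|\mb e^k\|^2$ and $1+8/\delta^2\le9/\delta^2$,
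\begin{equation}\label{mid}
S^{k+1}\le S^k-\alpha^2\|\mb v^k\|^2-2\alpha\langle\av u^k,\mb e^k\rangle-\frac{\delta^2}{2}\|\dv u^k\|^2+\frac{9\alpha^2}{\delta^2}\|\mb e^k\|^2 .
\end{equation}
Now substitute $\av u^k=\mb u^k-\dv u^k$ and use $2\alpha\langle\dv u^k,\mb e^k\rangle\le\frac{\delta^2}{2}\|\dv u^k\|^2+\frac{2\alpha^2}{\delta^2}\|\mb e^k\|^2$.
\end{proof}

The second lemma controls the two terms that contain $\mb e^k$. Define
\[
D^k\triangleq\sum_{i=1}^n\langle\mb u_i^k,\nabla f_i(\mb x_i^k)-\nabla f_i(\mb x^*)\rangle,\qquad
T^k\triangleq\sum_{i=1}^n\sum_{j=1}^{m_i}\|\nabla f_{i,j}(\mb z_{i,j}^k)-\nabla f_{i,j}(\mb x^*)\|^2 .
\]
The inner sum in $T^k$ is not divided by $m_i$. This keeps the ratio $M/m$ out of the estimates.

\begin{lem}\label{saga}
For all $k\ge0$, we have $\E_k\langle\mb u^k,\mb e^k\rangle=D^k\ge\mu\|\mb u^k\|^2$ and
\[
\E_k\big[\|\mb e^k\|^2+3T^{k+1}\big]\le\Big(3-\frac1M\Big)T^k+5LD^k .
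\]
\end{lem}
\begin{proof}
Fix a node $i$, and let $s=s_i^k$, $\mb c_j=\nabla f_{i,j}(\mb x_i^k)-\nabla f_{i,j}(\mb x^*)$, and $\mb t_j=\nabla f_{i,j}(\mb z_{i,j}^k)-\nabla f_{i,j}(\mb x^*)$. Line 4 reads $\mb e_i^k=\mb c_s-(\mb t_s-\E_k\mb t_s)$. Hence $\E_k\mb e_i^k=\E_k\mb c_s=\nabla f_i(\mb x_i^k)-\nabla f_i(\mb x^*)$, which with~\eqref{cvx} proves the first claim. As a variance is at most a second moment,
\[
\E_k\|\mb e_i^k\|^2\le2\,\E_k\|\mb c_s\|^2+2\,\E_k\|\mb t_s\|^2 .
\]
Line 6 changes this node's share of $T^k$ by $\|\mb c_s\|^2-\|\mb t_s\|^2$. So the node contributes to $\E_k[\|\mb e^k\|^2+3(T^{k+1}-T^k)]$ at most
\[
5\,\E_k\|\mb c_s\|^2-\E_k\|\mb t_s\|^2\le5L\langle\mb u_i^k,\E_k\mb c_s\rangle-\frac1M\sum_{j=1}^{m_i}\|\mb t_j\|^2,
\]
by~\eqref{cvx} and $m_i\le M$. Sum over $i$.
\end{proof}

\subsection{Main Results}
Let $V^k\triangleq S^k+\frac\alpha LT^k$. Accuracy $\epsilon$ means $\sum_i\E\|\mb x_i^k-\mb x^*\|^2\le\epsilon$. Parts (a) and (b) below are the theorem of~\cite{XKK}.

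\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $0<\alpha\le\frac{(1-\sigma)^2}{33L}$, and put $\theta\triangleq\frac13\min\{\alpha\mu,\frac1M\}$. Then
\begin{equation}\label{rate}
\sum_{i=1}^n\E\|\mb x_i^k-\mb x^*\|^2\le\frac{2V^0}{1-\sigma}\,(1-\theta)^k\qquad\text{for all }k\ge0 .
\end{equation}
In particular:
\begin{itemize}
\item[(a)] \GT{} converges linearly whenever $0<\alpha<\frac mM\frac{(1-\sigma^2)^2}{140QL}$.
\item[(b)] For $\alpha=\frac mM\frac{(1-\sigma^2)^2}{150QL}$, it reaches accuracy $\epsilon$ within $\mc O\big(\max\{M,\frac Mm\frac{Q^2}{(1-\sigma)^2}\}\log\frac1\epsilon\big)$ iterations and component gradient evaluations per node.
\item[(c)] For $\alpha=\frac{(1-\sigma)^2}{33L}$, this bound improves to $\mc O\big(\max\{M,\frac{Q}{(1-\sigma)^2}\}\log\frac1\epsilon\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
The step-size condition says that $\frac{11\alpha^2}{\delta^2}\le\frac{\alpha}{3L}$. Lemmas~\ref{net} and~\ref{saga} therefore give
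\begin{align*}
\E_kV^{k+1}
&\le S^k-\alpha^2\|\mb v^k\|^2-2\alpha D^k+\frac{\alpha}{3L}\,\E_k\big[\|\mb e^k\|^2+3T^{k+1}\big]\\
&\le S^k-\alpha^2\|\mb v^k\|^2-\frac\alpha3D^k+\Big(1-\frac1{3M}\Big)\frac\alpha LT^k .
\end{align*}
We have $D^k\ge\mu\|\mb u^k\|^2$. Since $\alpha\mu\le\delta\le1$, the definition of $S^k$ also gives
\begin{equation}\label{absorb}
\frac{\alpha\mu}{3}\|\mb u^k\|^2+\alpha^2\|\mb v^k\|^2\ge\frac{\alpha\mu}{3}S^k .
\end{equation}
Hence $\E_kV^{k+1}\le(1-\theta)V^k$, and~\eqref{rate} follows from $\|\mb u^k\|^2\le\frac2\delta V^k$.

Because $1-\sigma^2\le2\delta$, $m\le M$, and $Q\ge1$, the step-sizes in (a) and (b) are below $\frac{4\delta^2}{140L}=\frac{\delta^2}{35L}$. So~\eqref{rate} applies to them, which proves (a). By~\eqref{rate}, accuracy $\epsilon$ holds once
\[
k\ge3\max\Big\{M,\frac1{\alpha\mu}\Big\}\log\frac{2V^0}{\delta\epsilon}.
\]
Finally, $\frac1{\alpha\mu}\le150\frac Mm\frac{Q^2}{\delta^2}$ in (b), $\frac1{\alpha\mu}=\frac{33Q}{\delta^2}$ in (c), and $k$ iterations cost each node at most $M+k$ evaluations.
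\end{proof}

The two remarks below are not needed for the proof. They relate Theorem~\ref{main} to the statements in~\cite{XKK,XKKj}.

\begin{rem}\label{typo}
The iteration count printed in~\cite[Theorem~1]{XKK} has $m/M$ where~\eqref{orig} has $M/m$. This is a misprint: the introduction of~\cite{XKK}, the end of its proof, and~\cite[Theorem~1]{XKKj} all give~\eqref{orig}. The version with $m/M$ is false. Take every $f_{i,j}(\xi_1,\xi_2)=\frac12(\mu\xi_1^2+L\xi_2^2)$ and start every node at $(1,0)$. Then $\E\,\av u^k=(1-\alpha\mu)^k\av u^0$, so $\E\|\mb u^k\|^2\ge n(1-\alpha\mu)^{2k}$. The step-size in (b) thus requires $\Omega\big(\frac Mm\frac{Q^2}{\delta^2}\log\frac1\epsilon\big)$ iterations, which contradicts the printed count when $Q^2\ge M$ and $M/m\to\infty$.
\end{rem}

\begin{rem}
The argument also covers the setting of~\cite{XKKj}, where Assumption~\ref{a1} is weakened to $\mu$-strong convexity of $f$ alone. Let $\alpha\le\delta^2/(68QL)$. Comparing each $\nabla f_i(\mb x_i^k)$ with $\nabla f_i$ at the average iterate gives $\E_k\langle\av u^k,\mb e^k\rangle\ge\mu\|\av u^k\|^2-L\|\av u^k\|\|\dv u^k\|$. Therefore
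\[
-2\alpha\,\E_k\langle\av u^k,\mb e^k\rangle-\frac{\delta^2}{2}\|\dv u^k\|^2
\le-\alpha\mu\|\av u^k\|^2-\Big(\frac{\delta^2}{2}-\alpha QL\Big)\|\dv u^k\|^2
\le-\alpha\mu\|\mb u^k\|^2 .
\]
Since $\|\mb c_j\|\le L\|\mb u_i^k\|$, the displayed bound of Lemma~\ref{saga} holds with $L^2\|\mb u^k\|^2$ in place of $LD^k$. Redefine $V^k=S^k+27\alpha^2T^k/\delta^2$ and insert both bounds into~\eqref{mid}. Using $45\alpha^2L^2/\delta^2\le\frac23\alpha\mu$ and~\eqref{absorb}, we again obtain $\E_kV^{k+1}\le(1-\theta)V^k$, and hence~\eqref{rate}.
\end{rem}

\begin{thebibliography}{99}
\bibitem{Xu} J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{IEEE Conference on Decision and Control}, 2015.
\bibitem{NEXT} P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal and Information Processing over Networks}, vol.~2, 2016.
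\bibitem{QuLi} G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control of Network Systems}, vol.~5, 2018.
\bibitem{DIGing} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optimization}, vol.~27, 2017.
\bibitem{PuNedic} S.~Pu and A.~Nedi\'c, ``Distributed stochastic gradient tracking methods,'' \emph{Mathematical Programming}, vol.~187, 2021.
\bibitem{Koloskova} A.~Koloskova, T.~Lin, and S.~U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{NeurIPS}, 2021.
\bibitem{SAGA} A.~Defazio, F.~Bach, and S.~Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{NeurIPS}, 2014.
\bibitem{XKK} R.~Xin, U.~A. Khan, and S.~Kar, ``Variance-reduced decentralized stochastic optimization with gradient tracking -- Part I: GT-SAGA,'' arXiv:1909.11774, 2019.
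\bibitem{XKKj} R.~Xin, U.~A. Khan, and S.~Kar, ``Variance-reduced decentralized stochastic optimization with accelerated convergence,'' \emph{IEEE Trans. Signal Processing}, vol.~68, 2020; arXiv:1912.04230.
\bibitem{Huang} Y.~Huang, Y.~Sun, Z.~Zhu, C.~Yan, and J.~Xu, ``Tackling data heterogeneity: A new unified framework for decentralized SGD with sample-induced topology,'' in \emph{ICML}, 2022; arXiv:2207.03730.
\bibitem{Li} H.~Li, Z.~Lin, and Y.~Fang, ``Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization,'' \emph{J. Machine Learning Research}, vol.~23, no.~222, 2022.
\bibitem{Bin} M.~Bin, I.~Notarnicola, L.~Marconi, and G.~Notarstefano, ``A system theoretical perspective to gradient-tracking algorithms for distributed quadratic optimization,'' arXiv:1911.06665, 2019.
\bibitem{ACS} S.~A. Alghunaim, H.~Cai, and A.~H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.
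\bibitem{Mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optimization}, vol.~27, 2017.
\bibitem{Han} S.~Han, ``Computational convergence analysis of distributed gradient tracking for smooth convex optimization using dissipativity theory,'' arXiv:1810.00257, 2018.
\bibitem{Hofmann} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams, ``Variance reduced stochastic gradient descent with neighbors,'' in \emph{NeurIPS}, 2015.
\bibitem{Gorbunov} E.~Gorbunov, F.~Hanzely, and P.~Richt\'arik, ``A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent,'' in \emph{AISTATS}, 2020.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}
\end{document}
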